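# Covering the Unit Sphere: An Extension of the Theorems of Bang and Kadets in Dimensions Three and Higher

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kadets' theorem states that convex sets covering the Euclidean unit ball have total inradius at least 1. It contains Bang's plank theorem for the ball. In this paper, we show that in every dimension $n\ge3$ the same sharp bound holds when finitely many convex sets cover only the unit sphere. If they cover the sphere twice, the bound is 2. The first statement fails in the plane, and the analogous statement for triple coverings fails in $R^4$. Both statements follow from a family of covering inequalities for arbitrary closed sets of directions, expressed through their covering cones. For slabs, we also determine the cases of equality when $n\ge4$. Finally, given $N$ slabs of total width at most $2(1-\varepsilon)$ in dimension $n\ge3$, a randomized cone algorithm finds a unit vector outside all of them. Its expected number of corrections is at most $32N^2(1+\ln N)/\varepsilon^3$.**

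***Index Terms*—Covering cones, solution regions, inradius, plank problem, zone theorem, cone algorithm, linear inequalities.**

## I. INTRODUCTION

A *slab* of width $h$ in $R^n$ is the closed region between two parallel hyperplanes at distance $h$. The *inradius* $r(K)$ of a convex set $K$ is the supremum of the radii of the balls contained in $K$. When $K$ is the solution region of a system of linear inequalities, $r(K)$ measures the largest disturbance that a well-chosen solution can withstand.

Wan [14] extended the perceptron algorithm to constraints on the angles between a weight vector and a set of given vectors. Such constraints are inhomogeneous linear inequalities imposed on a vector of length exactly one. That paper also measures the stability of a system by the largest round set in its solution region, and it notes the lack of an iteration bound for its algorithm. These ideas suggest a question about several systems. If every *unit* vector solves at least one of them, how stable must the systems be in total?

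If every vector of length *at most* one solves one of the systems, the answer is classical. It is due to Bang [4] for slabs and to Kadets [11] in general.

**Theorem 1:** If closed convex sets $K_1,\ldots,K_N$ cover the unit ball of $R^n$, then

$$\sum_{i=1}^N r(K_i)\ge1. \tag{1}$$

When (1) fails, the proofs of Bang and Kadets produce an uncovered point somewhere in the ball. They do not control its length from below. A. Bezdek [5] asked whether a planar disk with a small hole can be covered by slabs more cheaply than the whole disk; see [2], [3] for recent work on this problem. As reported in [3], Kuperberg observed that in $R^3$ no hole helps. By Archimedes' theorem, a slab of width $h$ covers at most the fraction $h/2$ of the unit sphere. This area argument does not give (1) for $n\ge4$, and it loses a factor of order $\sqrt n$ for large $n$.

A sharp result on the sphere is known for angular widths. Let $S$ be the unit sphere of $R^n$, and let $\angle(\mathbf x,\mathbf y)\in[0,\pi]$ denote the angle between two vectors. The *band* with axis $\mathbf y\in S$ is

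$$B(\mathbf y;a,b)=\{\mathbf x\in S\mid a\le\angle(\mathbf x,\mathbf y)\le b\},\qquad 0\le a\le b\le\pi .$$

It is the intersection of $S$ with a slab of width $\cos a-\cos b$. The next theorem was proved by Jiang and Polyanskii [10] for bands symmetric about the origin, which settled Fejes Tóth's zone conjecture. Glazyrin, Karasev and Polyanskii [8] proved it in general.

**Theorem 2:** If $n\ge2$ and the bands $B(\mathbf y_i;a_i,b_i)$, $i=1,\ldots,N$, cover $S$, then $\sum_i(b_i-a_i)\ge\pi$.

Theorem 2 does not give (1) either, because a band near its pole has a Euclidean width much smaller than its angular width.

In this paper, we prove (1) for coverings of the sphere alone, in every dimension $n\ge3$. For $n\ge4$ we have not found this result in the literature, even for slabs. It is one case of a covering inequality that also contains Theorems 1 and 2. We then discuss the cases of equality, multiple coverings, and a correction procedure whose iteration bound does not depend on $n$.

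## II. THE COVERING INEQUALITY

We identify the hypercone with axis $\mathbf y$ and angle $\theta\in[0,\pi]$ with its set of unit vectors, $C(\mathbf y,\theta)=B(\mathbf y;0,\theta)$. For an integer $k\ge1$, let

$$V_k(\theta)=\frac1{Z_k}\int_0^\theta\sin^{k-1}s\,ds,\qquad Z_k=\int_0^\pi\sin^{k-1}s\,ds. \tag{2}$$

This is the fraction of a $k$-dimensional sphere enclosed by a hypercone of angle $\theta$. In particular,

$$V_1(\theta)=\frac\theta\pi,\qquad V_2(\theta)=\frac{1-\cos\theta}2,\qquad V_k(\pi-\theta)=1-V_k(\theta).$$

The number $k$ need not be the dimension of $S$.

For a nonempty closed set $A\subset S$ and $\mathbf y\in S$, put

$$d_A(\mathbf y)=\min_{\mathbf x\in A}\angle(\mathbf x,\mathbf y).$$

The smallest covering cone of $A$ with axis $-\mathbf y$ then has angle $\pi-d_A(\mathbf y)$. We define the *$k$-width* of $A$ by

$$W_k(A)=1-\inf_{\mathbf x\in A}\ \sup_{\mathbf y\in S,\ \mathbf y\ne\mathbf x}\frac{V_k(d_A(\mathbf y))}{V_k(\angle(\mathbf x,\mathbf y))}. \tag{3}$$

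It lies in $[0,1]$. It is small when every point of $A$ is relatively close to the boundary of some covering cone of $A$. The ratio in (3) is a variant of the usual notion of porosity.

**Theorem 3 (the covering inequality):** Let $1\le m\le k\le n-1$ be integers, and let $A_1,\ldots,A_N$ be nonempty closed subsets of $S$. If every point of $S$ belongs to at least $m$ of these sets, then

$$\sum_{i=1}^N W_k(A_i)\ge m. \tag{4}$$

*Proof:* See the Appendix.

The proof attaches a potential to each set and examines a point where the sum of the potentials is largest. This general plan goes back to Bang [4]. Here the potential of $A_i$ is built so that its Laplacian along *every* $k$-dimensional plane is at least $-c_i$, where $c_i$ is slightly larger than $W_k(A_i)$. On $A_i$, the Laplacian equals $1-c_i$ along each plane containing one particular direction. Lower bounds on such partial Laplacians are the subject of the theory of $p$-plurisubharmonic functions [9], although no result of that theory is needed.

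We now turn to the consequences of Theorem 3.

### A. The Largest Inscribed Balls

Call a ball *tangent* if it has radius $c\in[0,1]$ and center $(1-c)\mathbf x$ for some $\mathbf x\in S$. Such a ball lies in the unit ball and touches $S$ at $\mathbf x$. The 2-width of $A$ turns out to be the radius of the largest tangent ball in the convex hull of $A$. This gives our main result.

**Theorem 4:** Let $n\ge3$, and let $K_1,\ldots,K_N$ be closed convex sets in $R^n$ that meet $S$. Let $\rho_i\le r(K_i)$ be the radius of the largest tangent ball in $K_i$.

1. If the sets cover $S$, then $\sum_i\rho_i\ge1$.
2. If they cover every point of $S$ at least twice, then $\sum_i\rho_i\ge2$.
3. If they cover $C(\mathbf y,\theta)$, where $0\le\theta\le\pi$, then $\sum_i\rho_i\ge(1-\cos\theta)/2$.

*Proof:* See the Appendix.

Parallel slabs attain all three bounds. Thus, for $n\ge3$, removing even the whole interior of the ball does not lower the cost of covering it.

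The condition $n\ge3$ is necessary. A circle is covered by $N$ slabs of width $1-\cos(\pi/N)$, whose total width tends to zero. Theorem 1 still follows in every dimension. If the $K_i$ cover the ball of $R^n$, the sets $K_i\times R^2$ cover the sphere of $R^{n+2}$ and have the same inradii.

### B. The Covering Inequality Versus the Zone Theorem

For bands, (4) says that the area inequality of every lower-dimensional sphere remains valid on $S$.

**Theorem 5:** Let $1\le m\le k\le n-1$. If the bands $B(\mathbf y_i;a_i,b_i)$, $i=1,\ldots,N$, cover every point of $S$ at least $m$ times, then

$$\sum_{i=1}^N\big(V_k(b_i)-V_k(a_i)\big)\ge m. \tag{5}$$

If equality holds with $m=1$, $k=2$, $n\ge4$ and $a_i<b_i$ for all $i$, then all the axes are parallel and the bands have disjoint interiors.

*Proof:* See the Appendix.

For $m=1$, the two ends of this family are known. The case $k=1$ is Theorem 2, and the case $k=n-1$ compares surface areas. These two inequalities do not imply the case $k=2$ when $n\ge4$. Indeed, take many thin central slabs of total width slightly below 2, together with many tiny caps. The sum in (5) can then be below 1 for $k=2$ and above 1 for both $k=1$ and $k=n-1$.

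### C. Multiple Coverings

Theorem 4 does not extend to triple coverings. For $m\ge3$ and $n\ge2m-2$, consider the slabs

$$|x_j|\le(m-1)^{-1/2},\qquad j=1,\ldots,2m-2. \tag{6}$$

A unit vector violates at most $m-2$ of these inequalities, so it is covered at least $m$ times. The total width is $4\sqrt{m-1}$. For $m=3$ and $n=4$, the total inradius is $2\sqrt2<3$.

This example has the right order of growth. Let $m\ge2$ and $n\ge m+1$. Then $V_m(b)-V_m(a)\le(\cos a-\cos b)/Z_m$. Also, $Z_m^2\ge Z_mZ_{m+1}=2\pi/m$. By (5) with $k=m$, any finite family of slabs covering $S$ at least $m$ times has total width at least

$$mZ_m\ge\sqrt{2\pi m}. \tag{7}$$

### D. A Cone Algorithm with an Iteration Bound

Suppose that an interval $[a_i,b_i]$ of angles is forbidden for each unit vector $\mathbf y_i$. We seek a unit vector $\mathbf w$ with

$$\angle(\mathbf w,\mathbf y_i)\notin[a_i,b_i],\qquad i=1,\ldots,N. \tag{8}$$

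The solution set of (8) is in general disconnected. A simple correction rule nevertheless finds a solution.

**The randomized cone algorithm:** Fix an angle $\delta>0$ and start from any $\mathbf w_0\in S$. If $\mathbf w_t$ violates the $i$th condition in (8), choose a three-dimensional subspace $E$ containing $\mathbf w_t$ and $\mathbf y_i$. Then draw $\mathbf u_t$ uniformly from the unit vectors of $E$ orthogonal to $\mathbf w_t$, and set

$$\mathbf w_{t+1}=\cos\delta\;\mathbf w_t+\sin\delta\;\mathbf u_t. \tag{9}$$

The violated condition and the subspace may be chosen by any measurable rule depending on the past. The procedure is similar in spirit to the walk on spheres [13] and to the resampling of violated constraints [12].

**Theorem 6:** Let $n\ge3$ and $0<\varepsilon\le1$, and suppose that

$$\sum_{i=1}^N(\cos a_i-\cos b_i)\le2(1-\varepsilon). \tag{10}$$

With $\delta=\varepsilon/(2N)$, the procedure reaches a solution of (8) with probability one. The expected number of corrections is at most $32N^2(1+\ln N)/\varepsilon^3$.

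*Proof:* See the Appendix.

The constant 2 in (10) cannot be increased, since parallel slabs of total width 2 leave no solution.

## III. CONCLUSION

In dimensions three and higher, the sharp bound of Bang and Kadets for the ball already holds for coverings of its boundary. This bound and the zone theorem are the cases $k=2$ and $k=1$ of one inequality about covering cones. For slabs satisfying (10), the same method bounds the expected number of corrections of a cone algorithm independently of the dimension.

The results have two limitations. First, the equality statement and the algorithm are proved only for bands. Second, Theorem 4 measures a set by an inscribed Euclidean ball. Bezdek and Schneider [6] studied the corresponding question for spherically convex sets measured by inscribed hypercones. They proved the sharp bound for coverings of $C(\mathbf y,\theta)$ with $\theta\ge\pi/2$ and asked about smaller $\theta$; see also [1]. That question is not settled here.

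## APPENDIX

Fix $k$ and write $V=V_k$. Let $f$ be of class $C^2$ near $\mathbf x\in S$. Let $P$ be a $k$-dimensional subspace of $\mathbf x^\perp$ with orthonormal basis $\mathbf u_1,\ldots,\mathbf u_k$. Define

$$\Delta_Pf(\mathbf x)=\sum_{l=1}^k\frac{d^2}{ds^2}f(\cos s\;\mathbf x+\sin s\;\mathbf u_l)\Big|_{s=0}.$$

This is the trace over $P$ of the spherical Hessian of $f$. It is also the Laplacian at $\mathbf x$ of the restriction of $f$ to the great sphere spanned by $\mathbf x$ and $P$. It is nonpositive at a local maximum.

For a function $G$ of an angle $\varphi\in(0,\pi)$, put

$$LG=G''+(k-1)\cot\varphi\;G'=\frac{(V'G')'}{V'}.$$

The following two lemmas lead to Theorem 3.

**Lemma 1:** *Let $c>0$, and let $\mathbf x,\mathbf y\in S$ with $\varphi=\angle(\mathbf x,\mathbf y)\in(0,\pi)$. Let $G$ be of class $C^2$ near $\varphi$, and suppose that at $\varphi$,*

$$-cV\le V'G'\le c(1-V). \tag{11}$$

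*Put $f=G(\angle(\cdot,\mathbf y))$ and $\mathbf v=(\cos\varphi\;\mathbf x-\mathbf y)/\sin\varphi$. Then there is $R>0$ such that, for every $P$,*

$$\Delta_Pf(\mathbf x)+c=\lambda\big(LG(\varphi)+c\big)+(1-\lambda)R, \tag{12}$$

*where $\lambda\in[0,1]$ is the squared length of the projection of $\mathbf v$ onto $P$.*

*Proof:* At $\mathbf x$, the function $\angle(\cdot,\mathbf y)$ has unit gradient $\mathbf v$ and Hessian $\cot\varphi\,(I-\mathbf v\mathbf v^T)$ on $\mathbf x^\perp$. Hence,

$$\Delta_Pf=\lambda G''+(k-\lambda)G'\cot\varphi=\lambda LG+(1-\lambda)kG'\cot\varphi .$$

This is (12) with $R=kG'\cot\varphi+c$. It remains to show that $R>0$.

Since the cosine is strictly decreasing on $[0,\pi]$,

$$V'(\varphi)\sin\varphi=\frac{\sin^k\varphi}{Z_k}=k\int_0^\varphi V'(s)\cos s\,ds>kV(\varphi)\cos\varphi. \tag{13}$$

If $\varphi\le\pi/2$, the left inequality in (11) and (13) give

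$$kG'\cot\varphi\ge-c\,\frac{kV\cos\varphi}{V'\sin\varphi}>-c.$$

If $\varphi>\pi/2$, the right inequality in (11) and (13) at $\pi-\varphi$ give

$$kG'\cot\varphi\ge-c\,\frac{k(1-V)\,|\cos\varphi|}{V'\sin\varphi}>-c.\qquad\square$$

**Lemma 2:** *Let $A\subset S$ be nonempty and closed, and let $W_k(A)<c<1$. There is a continuous function $F$ on $S$ with the following property. For each $\mathbf x\in S$ there is a function $f$, of class $C^2$ near $\mathbf x$, such that:*

1. *$f\le F$ near $\mathbf x$, and $f(\mathbf x)=F(\mathbf x)$;*
2. *$\Delta_Pf(\mathbf x)\ge-c$ for every $P$;*
3. *if $\mathbf x\in A$, there is a unit vector $\mathbf v\perp\mathbf x$ such that $\Delta_Pf(\mathbf x)=1-c$ whenever $\mathbf v\in P$.*

*Proof:* We first select finitely many covering cones of $A$.

Let $\mathbf z\in A$. By (3), there is $\mathbf y\ne\mathbf z$ with

$$V(d_A(\mathbf y))>(1-c)V(\angle(\mathbf z,\mathbf y)).$$

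Both sides are continuous in $\mathbf y$, so we may also assume that $\mathbf y\ne-\mathbf z$. We can then choose $d$ with

$$(1-c)V(\angle(\mathbf z,\mathbf y))<V(d)<\min\{V(d_A(\mathbf y)),\,1-c\}.$$

Define $b$ by $V(b)=V(d)/(1-c)$. It follows that

$$0<d<d_A(\mathbf y)\le\angle(\mathbf z,\mathbf y)<b<\pi. \tag{14}$$

By compactness, there are finitely many such triples $(\mathbf y_j,d_j,b_j)$ for which the open sets $\{\mathbf x\mid\angle(\mathbf x,\mathbf y_j)<b_j\}$ cover $A$.

Next, we construct the potential. Let $G_j$ be the continuous function on $[0,\pi]$ that vanishes on $[b_j,\pi]$ and satisfies

$$V'G_j'=\begin{cases}-cV&\text{on }(0,d_j],\\ (1-c)V-V(d_j)&\text{on }[d_j,b_j].\end{cases} \tag{15}$$

The two expressions agree at $d_j$, and the second vanishes at $b_j$. On $(0,b_j)$ we have $-cV\le V'G_j'<0$. Thus (11) holds there, and $G_j>0$ on $[0,b_j)$. Moreover, $LG_j=1-c$ on $(d_j,b_j)$. Define

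$$F(\mathbf x)=\max_jG_j(\angle(\mathbf x,\mathbf y_j)).$$

Then $F\ge0$ on $S$, and $F>0$ on $A$.

Fix $\mathbf x\in S$. If $F(\mathbf x)=0$, then $\mathbf x\notin A$ and we take $f=0$. Otherwise, choose an index $j$ attaining the maximum, and put $\varphi=\angle(\mathbf x,\mathbf y_j)<b_j$. There are two cases.

*Case 1:* $d_j<\varphi<b_j$.

Take $f=G_j(\angle(\cdot,\mathbf y_j))$. Property 1 is clear. By Lemma 1,

$$\Delta_Pf(\mathbf x)+c=\lambda+(1-\lambda)R.$$

This gives properties 2 and 3.

*Case 2:* $\varphi\le d_j$.

By (14), $\mathbf x\notin A$. Let $G^0$ be the solution of $V'(G^0)'=-cV$ on $(0,\pi)$ that agrees with $G_j$ on $[0,d_j]$. Since $(G^0)'\le G_j'$, we have $G^0\le G_j$. Therefore $f=G^0(\angle(\cdot,\mathbf y_j))$ has property 1.

If $\varphi>0$, property 2 follows from Lemma 1 and $LG^0=-c$. If $\varphi=0$, note that $V/V'$ extends to an odd analytic function near zero, with derivative $1/k$ at zero. Hence $f$ is smooth at $\mathbf y_j$, with Hessian $-(c/k)I$. So $\Delta_Pf(\mathbf x)=-c$. $\square$

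**Theorem 3:** *Let $1\le m\le k\le n-1$. If nonempty closed sets $A_1,\ldots,A_N\subset S$ cover every point of $S$ at least $m$ times, then $\sum_iW_k(A_i)\ge m$.*

*Proof:* A set with $W_k(A_i)=1$ can be removed, with $m$ decreased by one. If $m$ reaches zero, there is nothing left to prove. We may therefore assume that $W_k(A_i)<1$ for all $i$.

Choose $c_i$ with $W_k(A_i)<c_i<1$, and let $F_i$ be given by Lemma 2. Let $\mathbf x$ maximize $\sum_iF_i$ on $S$, and let $f_i$ be the corresponding functions at $\mathbf x$. By property 1, $\sum_if_i$ has a local maximum at $\mathbf x$.

Select $m$ sets containing $\mathbf x$. Property 3 provides a vector $\mathbf v_i\perp\mathbf x$ for each of them. Because $m\le k\le n-1$, some $k$-dimensional subspace $P$ of $\mathbf x^\perp$ contains all these vectors. Using property 3 for the selected sets and property 2 for the others, we obtain

$$0\ge\sum_{i=1}^N\Delta_Pf_i(\mathbf x)\ge m-\sum_{i=1}^Nc_i.$$

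Letting each $c_i$ decrease to $W_k(A_i)$ yields (4). $\square$

**Theorem 4:** *Let $n\ge3$, and let $\rho_i$ be the radius of the largest tangent ball in a closed convex set $K_i$ meeting $S$, $i=1,\ldots,N$. Then $\sum_i\rho_i$ is at least $1$ if the sets cover $S$, at least $2$ if they cover $S$ twice, and at least $(1-\cos\theta)/2$ if they cover $C(\mathbf y,\theta)$.*

*Proof:* The largest tangent balls exist by compactness. Let $A\subset S$ be nonempty and closed, let $\mathbf x\in A$, and let $0\le c\le1$.

The support function of the convex hull of $A$ at $\mathbf z\in S$ is $\cos d_A(\mathbf z)$. Thus the ball with center $(1-c)\mathbf x$ and radius $c$ lies in this hull if and only if

$$(1-c)\,\mathbf x^T\mathbf z+c\le\cos d_A(\mathbf z)\qquad\text{for all }\mathbf z\in S.$$

Subtracting both sides from 1 and dividing by 2 gives the equivalent condition

$$V_2(d_A(\mathbf z))\le(1-c)\,V_2(\angle(\mathbf x,\mathbf z))\qquad\text{for all }\mathbf z\in S. \tag{16}$$

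For $\mathbf z=\mathbf x$, both sides of (16) vanish. Comparing (16) with (3), we see that $W_2(A)$ is the supremum of the admissible values of $c$ over all $\mathbf x\in A$.

Put $A_i=K_i\cap S$. Its convex hull lies in $K_i$, so $W_2(A_i)\le\rho_i$. Theorem 3 with $k=2$ and $m=1,2$ proves the first two statements.

For the third, add the set $A_0=C(-\mathbf y,\pi-\theta)$ to obtain a covering of $S$. This set lies in a slab of width $1+\cos\theta$, so $W_2(A_0)\le(1+\cos\theta)/2$. The statement follows from Theorem 3. $\square$

Theorems 5 and 6 use a potential adapted to a single band. We write $1_J$ for the indicator function of $J$.

**Lemma 3:** *Let $k=2$, $n\ge3$, $\mathbf y\in S$ and $J=[a,b]\subset[0,\pi]$. Suppose that $c=V(b)-V(a)\in(0,1)$. There is a function $F$ on $S$, of class $C^1$ with Lipschitz gradient, such that:*

1. *$\max F-\min F\le c\ln(e/c)$;*
2. *if $\varphi=\angle(\mathbf x,\mathbf y)\notin\{0,a,b,\pi\}$, then $F$ is of class $C^2$ near $\mathbf x$ and, with $\lambda$ and $R>0$ as in Lemma 1,*

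$$\Delta_PF(\mathbf x)+c=\lambda\,1_J(\varphi)+(1-\lambda)R; \tag{17}$$

3. *for every three-dimensional subspace $E$, the Laplacian of $F$ on $S\cap E$ is at least $-c$ almost everywhere, and it equals $1_J(\varphi)-c$ almost everywhere if $\mathbf y\in E$.*

*Proof:* Put $M(\varphi)=\int_0^\varphi1_J(s)V'(s)\,ds$. Define $G$, up to a constant, by

$$V'G'=M-cV,$$

and let $F=G(\angle(\cdot,\mathbf y))$.

Near $0$, $G'$ is a constant multiple of $V/V'$. Near $\pi$, it is a constant multiple of $(1-V)/V'$. Hence $F$ is smooth at $\pm\mathbf y$, as in Lemma 2. Elsewhere $G'$ is continuous and piecewise smooth, so the gradient of $F$ is Lipschitz.

Since $0\le M\le c$, condition (11) holds. Also, $LG=1_J-c$ away from the endpoints of $J$. Thus (17) follows from Lemma 1.

Now consider $S\cap E$. If $\mathbf y\perp E$, then $F$ is constant there and its Laplacian is zero. Otherwise, the points excluded in property 2 form a null set of $S\cap E$, and we apply (17) with $P=E\cap\mathbf x^\perp$. If $\mathbf y\in E$, then $\mathbf v\in P$ and $\lambda=1$. This proves property 3.

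Finally, $(V')^2=V(1-V)$ for $k=2$. Taking $V$ as the variable gives

$$\frac{dG}{dV}=\frac{M-cV}{V(1-V)}.$$

From $\max\{0,\,c-1+V\}\le M\le\min\{V,c\}$, we obtain

$$-\min\left\{\frac c{1-V},\frac{1-c}V\right\}\le\frac{dG}{dV}\le\min\left\{\frac{1-c}{1-V},\frac cV\right\}.$$

Each of the two minima has integral $-c\ln c-(1-c)\ln(1-c)$ over $0<V<1$. This is at most $c\ln(e/c)$, which proves property 1. $\square$

**Theorem 5:** *Let $1\le m\le k\le n-1$. Bands $B_i=B(\mathbf y_i;a_i,b_i)$, $i=1,\ldots,N$, that cover $S$ at least $m$ times satisfy (5). If equality holds with $m=1$, $k=2$, $n\ge4$ and all $a_i<b_i$, then the axes are parallel and the interiors are disjoint.*

*Proof:* For $A=B(\mathbf y;a,b)$, we have $d_A(\mathbf y)=a$ and $d_A(-\mathbf y)=\pi-b$. Let $\mathbf x\in A$ and $\varphi=\angle(\mathbf x,\mathbf y)$. The axes $\mathbf y$ and $-\mathbf y$ give, in (3), the ratios

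$$\frac{V(a)}{V(\varphi)}\qquad\text{and}\qquad\frac{1-V(b)}{1-V(\varphi)}.$$

Their average with weights $V(\varphi)$ and $1-V(\varphi)$ is $1-V(b)+V(a)$. If $\varphi$ is $0$ or $\pi$, the one ratio that is defined has this same value. Hence $W_k(A)\le V(b)-V(a)$, and (5) follows from Theorem 3.

Now suppose that equality holds under the stated conditions. Put $J_i=[a_i,b_i]$ and $c_i=V(b_i)-V(a_i)>0$, so that $\sum_ic_i=1$. The case $N=1$ is trivial, and otherwise every $c_i<1$. Let $F_i$ be given by Lemma 3, and put $F=\sum_iF_i$.

We first show that $F$ is constant. Let $X$ be the set where $F$ is largest, and suppose that $\mathbf x\in X\cap B_i$. Let $E$ be any three-dimensional subspace containing $\mathbf x$ and $\mathbf y_i$. By property 3, the Laplacian of $F$ on $S\cap E$ is at least $1-\sum_jc_j=0$ almost everywhere in $B_i\cap E$. Thus $F$ is subharmonic in the interior of $B_i\cap E$, which is a disk or an annulus.

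The function $F$ attains its maximum at $\mathbf x$, where its gradient vanishes. By the strong maximum principle and Hopf's boundary lemma [7], a subharmonic function with these properties is constant on such a region. Every point of $B_i$ lies in one of the subspaces $E$, so $B_i\subset X$.

Each band is therefore contained in $X$ or disjoint from it. Since the finitely many closed bands cover the connected set $S$, we conclude that $X=S$.

Next, fix $i$. Take an interior point $\mathbf x$ of $B_i$ at which (17) applies to every $F_j$. Such points form a dense open subset of the interior of $B_i$. Write $\varphi_j,\mathbf v_j,\lambda_j,R_j$ for the quantities belonging to $F_j$. For every plane $P\subset\mathbf x^\perp$ containing $\mathbf v_i$, summing (17) gives

$$0=\Delta_PF(\mathbf x)=\sum_{j\ne i}\big(\lambda_j1_{J_j}(\varphi_j)+(1-\lambda_j)R_j\big).$$

All terms are nonnegative and $R_j>0$. Thus $\lambda_j=1$ and $\mathbf x\notin B_j$ for every $j\ne i$. The latter fact shows that the interiors are disjoint.

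The former shows that $\mathbf v_j$ lies in every plane of $\mathbf x^\perp$ through $\mathbf v_i$. Since $\mathbf x^\perp$ has dimension at least three, $\mathbf v_j=\pm\mathbf v_i$. Hence $\mathbf x,\mathbf y_i,\mathbf y_j$ are linearly dependent for an open set of points $\mathbf x$. This forces $\mathbf y_j=\pm\mathbf y_i$. $\square$

**Theorem 6:** *Let $n\ge3$ and $0<\varepsilon\le1$, suppose that (10) holds, and let $\delta=\varepsilon/(2N)$. Then the rule (9) stops with probability one, after at most $32N^2(1+\ln N)/\varepsilon^3$ corrections in expectation.*

*Proof:* Take $k=2$, and enlarge each forbidden interval to

$$J_i=[a_i-\delta,\,b_i+\delta]\cap[0,\pi].$$

Put $c_i=\int_{J_i}V'(s)\,ds>0$. Since $V'\le1/2$, condition (10) gives

$$\sigma=\sum_ic_i\le1-\varepsilon+N\delta=1-\frac\varepsilon2. \tag{18}$$

Let $F_i$ be given by Lemma 3 for $\mathbf y_i$ and $J_i$, and put $F=\sum_iF_i$. By property 1 and concavity,

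$$\max F-\min F\le\sum_ic_i\ln\frac e{c_i}\le\sigma\ln\frac{eN}\sigma\le1+\ln N. \tag{19}$$

Suppose that $\mathbf w_t$ violates the $i$th condition and that the subspace $E$ is chosen. Let $D_s$ be the disk of angular radius $s$ about $\mathbf w_t$ in $S\cap E$. Every point of $D_\delta$ makes an angle in $J_i$ with $\mathbf y_i$. By property 3 and (18), the Laplacian of $F$ on $S\cap E$ satisfies

$$\Delta F\ge1-\sigma\ge\varepsilon/2\qquad\text{almost everywhere in }D_\delta .$$

Let $\mu(s)$ be the mean of $F$ over the boundary circle of $D_s$. This circle has length $2\pi\sin s$, and $D_s$ has area $2\pi(1-\cos s)$. For $0<s\le\delta$, the divergence theorem gives

$$\mu'(s)=\frac1{2\pi\sin s}\int_{D_s}\Delta F\ge\frac\varepsilon2\tan\frac s2\ge\frac{\varepsilon s}4.$$

By (9), $\mathbf w_{t+1}$ is uniform on the boundary of $D_\delta$. Hence the conditional expected increase of $F$ in one correction is

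$$\mu(\delta)-F(\mathbf w_t)\ge\frac{\varepsilon\delta^2}8=\frac{\varepsilon^3}{32N^2}. \tag{20}$$

Let $T$ be the total number of corrections, possibly infinite. Summing (20) and using (19) yields, for every integer $t\ge0$,

$$\frac{\varepsilon^3}{32N^2}\;\mathbb E[\min\{T,t\}]\le1+\ln N.$$

Letting $t\to\infty$ gives the stated bound on $\mathbb E[T]$. In particular, $T$ is finite with probability one. $\square$
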